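# Geometric characterization of coercivity for nonlocal radiation interface conditions

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the nonlocal radiation operator of a bounded connected cavity whose wall has finite area and a measure-theoretic normal almost everywhere. Under the exterior corkscrew condition, the operator is shown to be coercive in $L^2$ modulo constants if and only if the cavity is a John domain with Ahlfors regular wall. Among uniform domains with Ahlfors regular wall, it is coercive if and only if the wall is uniformly rectifiable. Both results hold in every dimension $N\ge2$. In the last part, we deduce a coercivity estimate for the state equation of conductive-radiative heat transfer.

**Keywords** Nonlocal radiation interface conditions · Coercivity · Spectral gap · John domains · Uniform rectifiability

## 1 Introduction

In the growth of semiconductor crystals by sublimation, a solid crucible $\Omega_s$ surrounds a gas-filled cavity $\Omega_g$. The temperatures are so high that much of the heat crosses the cavity as radiation. Meyer and Yousept [17] control the temperature $y$ of such a system by a heat source $u$, subject to

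$$
\begin{cases}
-\operatorname{div}(\kappa_s\nabla y)=u&\text{in }\Omega_s,\\
-\operatorname{div}(\kappa_g\nabla y)=0&\text{in }\Omega_g,\\
\kappa_g(\partial_n y)_g-\kappa_s(\partial_n y)_s=\Phi(\sigma|y|^3y)&\text{on }\Gamma,\\
\kappa_s\partial_{n_0}y+\varepsilon\sigma|y|^3y=\varepsilon\sigma y_0^4&\text{on }\Gamma_0 .
\end{cases}\tag{SL}
$$

Here $\Gamma=\partial\Omega_g$ is the wall of the cavity and $\Gamma_0$ is the outer boundary. The data are the conductivities $\kappa_s,\kappa_g$, the emissivity $\varepsilon$, the radiation constant $\sigma$ and the external temperature $y_0$. The radiative exchange is described by

$$\Phi=(I-K)\big(I-(1-\varepsilon)K\big)^{-1}\varepsilon ,$$

where $K$ is the view factor operator. It averages a function over the part of the wall that is visible from a given point.

The analysis in [17] requires a wall of class $C^1$ in three dimensions, and a piecewise smooth one in two. This raises the question of how much geometry the radiation operator itself needs. Since no radiation leaves the cavity, $\Phi$ annihilates constants. The best one can ask for is therefore

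$$\int_\Gamma(\Phi f)f\,ds\ \ge\ c\int_\Gamma|f-\bar f|^2ds\qquad\text{for all }f\in L^2(\Gamma),\tag{1.1}$$

where $c>0$ and $\bar f$ is the mean value of $f$. If (1.1) holds, we call the cavity *coercive*. Radiation then damps every nonuniform distribution on the wall at a definite rate. In three dimensions, (1.1) also gives control of $y$ in $L^5(\Gamma)$, which the trace theorem does not provide.

The existence theory for (SL) was developed by Laitinen and Tiihonen [14], among others. Druet [11] obtained coercivity estimates for enclosures from the compactness of $K$ on smooth walls. Druet and Philip [12] showed that compactness already fails for polyhedra. The operator $K$ is also the transition operator of the Knudsen random walk. For this walk, Comets, Popov, Schütz and Vachkovskaia [4] proved the Doeblin condition, which implies (1.1), on Lipschitz domains whose boundary is $C^1$ on an open set of full measure. Dieker and Vempala [10] gave quantitative bounds for convex bodies of bounded curvature. These results provide sufficient conditions, and all of them use some smoothness of the wall.

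We give conditions that are necessary and sufficient. The cavity is subject to Assumption 1.1, and the geometric terms are recalled in Definition 1.1. The exterior corkscrew condition says that the solid is thick at every scale.

*A cavity satisfying the exterior corkscrew condition is coercive if and only if it is a John domain and its wall is Ahlfors regular* (Theorem 5.1).

*A uniform domain with Ahlfors regular wall is coercive if and only if the wall is uniformly rectifiable* (Theorem 5.2).

Neither criterion refers to straight lines or to visibility. Under the exterior corkscrew condition, coercivity is thus invariant under bi-Lipschitz maps of $\mathbb R^N$. In the second class, the criterion is the same as the one for the $A_\infty$ property of harmonic measure [3]. The Doeblin condition cannot give these results, because it fails in some coercive cavities (Example 6.1).

The main difficulty is sufficiency. We must exclude a partition of the wall into two sets which hardly see each other, although their rays may cross everywhere. We first show that almost all of what is seen from one point remains visible from nearby points. Next we place a ball in the cavity so that it touches the wall. Either the two sets exchange a definite amount of radiation near this ball, or nearly everything seen from the touching points belongs to one of them. Moving the ball along John curves then gives a Cheeger inequality.

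Sect. 2 collects the basic properties of $K$ and $\Phi$. The visibility estimates are proved in Sect. 3. Sufficiency is treated in Sect. 4 and necessity in Sect. 5. In Sect. 6, we return to (SL) and give examples.

### 1.1 General assumptions and notation

From now on we write $D$ for $\Omega_g$.

**Assumption 1.1**

($\mathcal A_1$) The set $D\subset\mathbb R^N$, $N\ge2$, is bounded, open and connected. Its boundary $\Gamma$ has finite $\mathcal H^{N-1}$-measure, and almost every point of $\Gamma$ belongs to the reduced boundary $\partial^*D$. The unit normal $n$ points into $D$.

($\mathcal A_2$) The emissivity is measurable and satisfies $0<\varepsilon_{\min}\le\varepsilon\le1$.

We put $m=N-1$, $L=\operatorname{diam}D$, $d(p)=\operatorname{dist}(p,\Gamma)$ and $s(Y)=\mathcal H^m(Y\cap\Gamma)$. Balls $B(p,r)$ are open, and $S$ is the unit sphere. By $|Y|$ we mean volume if $Y\subset\mathbb R^N$, and outer surface measure if $Y$ is a set of directions. Exceptional sets of directions are tacitly enlarged to Borel sets of the same measure. Two distinct points *see each other* if the open segment between them lies in $D$.

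**Definition 1.1** Let $0<c_0<1\le C_0$.

(i) $\Gamma$ is *Ahlfors regular* if $C_0^{-1}r^m\le s(B(x,r))\le C_0r^m$ for all $x\in\Gamma$ and $0<r\le L$.

(ii) $D$ satisfies the *exterior corkscrew condition* if every such ball $B(x,r)$ contains a ball of radius $c_0r$ that is disjoint from $\overline D$. The *interior corkscrew condition* requires the smaller ball to lie in $D$ instead.

(iii) $D$ is a *John domain* if there is $p_*\in D$ such that every $p\in D$ can be joined to $p_*$ by a curve $\phi$ in $D$, parametrized by arc length from $p$, with $d(\phi(t))\ge t/C_0$.

(iv) $D$ is *uniform* if any $p,q\in D$ can be joined by a curve $\phi$ in $D$, parametrized by arc length and of length $l\le C_0|p-q|$, with $d(\phi(t))\ge\min\{t,l-t\}/C_0$.

It is standard that bounded uniform domains are John domains, and that John domains satisfy the interior corkscrew condition. A uniform domain with Ahlfors regular wall and exterior corkscrews is called a *chord-arc domain*. All bounded Lipschitz domains are of this type, and so are their images under bi-Lipschitz maps of $\mathbb R^N$.

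## 2 The radiation operator

For $p\in\mathbb R^N$ and $z\ne p$, let $\pi_p(z)=(z-p)/|z-p|$. The Jacobian of $\pi_p$ along $\Gamma$ is

$$P(p,z)=\frac{|(z-p)\cdot n(z)|}{|z-p|^N}.$$

If $Z\subset\Gamma$ is a Borel set of points seen from $p$, then $\pi_p$ is injective on $Z$. For Borel functions $g\ge0$, the area formula gives

$$\int_{\pi_p(Z)}g(\theta)\,d\theta=\int_Zg(\pi_p(z))P(p,z)\,ds(z).\tag{2.1}$$

**Definition 2.1** Let $\Xi(x,z)=1$ if $x$ and $z$ see each other, and $\Xi(x,z)=0$ otherwise. With $c_N$ denoting the volume of the unit ball of $\mathbb R^m$, we set

$$(Kf)(x)=\int_\Gamma\omega(x,z)f(z)\,ds(z),\qquad\omega(x,z)=c_N^{-1}\,\Xi(x,z)\,|n(x)\cdot\pi_x(z)|\,P(x,z).$$

The kernel is symmetric. For $N=2,3$ it is the usual view factor, cf. [17].

Fix $\theta\in S$. Almost every line with direction $\theta$ meets $\Gamma$ in finitely many points. It enters $D$ at those with $n\cdot\theta>0$ and leaves $D$ at the others. This follows from the area formula and the slicing theorem for BV functions [2, Theorem 3.108]. We call the components of the intersection of the line with $D$ *chords*, and orient them by $\theta$. By (2.1), Fubini's theorem and the area formula for orthogonal projections,

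$$\iint g(x,z)\,\omega(x,z)\,ds\,ds=\frac1{c_N}\int_S\int_{\theta^\perp}\ \sum_{\text{chords }(x,z)\subset b+\mathbb R\theta}g(x,z)\,db\,d\theta .\tag{2.2}$$

Taking $g$ independent of $z$ and using $\int_S(n\cdot\theta)_+d\theta=c_N$, we obtain $K1=1$. Hence $K$ is a self-adjoint Markov operator on $L^2(\Gamma)$. Define

$$\lambda=\inf_{f\ne\bar f}\frac{((I-K)f,f)}{\|f-\bar f\|^2},\qquad Q(A)=\int_A\int_{\Gamma\setminus A}\omega\,ds\,ds,\qquad h=\inf_A\frac{Q(A)}{\min\{s(A),s(\Gamma\setminus A)\}},$$

where $0<s(A)<s(\Gamma)$. Cheeger's inequality for reversible Markov kernels [15] states that

$$h^2/8\le\lambda\le2h.\tag{2.3}$$

**Lemma 2.1** *The largest constant $\lambda_\Phi\ge0$ for which (1.1) holds satisfies $\frac12\varepsilon_{\min}\lambda\le\lambda_\Phi\le\lambda$. In particular, $D$ is coercive if and only if $h>0$.*

*Proof* Let $g=(I-(1-\varepsilon)K)^{-1}\varepsilon f$, $q=\Phi f=(I-K)g$ and $b=(1-\varepsilon)/\varepsilon$. Then $f=g+bq$, so that

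$$(\Phi f,f)=((I-K)g,g)+\int_\Gamma bq^2ds.$$

The Cauchy–Schwarz inequality for $I-K$ now gives

$$(\Phi f,f)^2\le((I-K)g,g)\,((I-K)f,f)\le(\Phi f,f)\,((I-K)f,f),$$

which proves $\lambda_\Phi\le\lambda$. If $\lambda>0$, then

$$\|f-\bar f\|^2\le(\|g-\bar g\|+\|bq\|)^2\le(\lambda^{-1}+\varepsilon_{\min}^{-1}-1)(\Phi f,f).$$

The lower bound follows because $\lambda\le2$. □

## 3 Estimates for shadows

In this section, $\Gamma$ is Ahlfors regular and $D$ satisfies both corkscrew conditions. The constants $c,C,a,\alpha$ are positive and depend only on $N,c_0,C_0$. For $x\in\Gamma$, the flatness of the wall is measured by

$$\beta(x,t)=\inf_\Pi\ \sup_{z\in\Gamma\cap B(x,t)}\frac{\operatorname{dist}(z,\Pi)}t,\qquad\beta_1(x,t)=\inf_\Pi\ t^{-N}\int_{B(x,t)}\operatorname{dist}(z,\Pi)\,ds(z),$$

where $\Pi$ runs through all hyperplanes. By David and Jerison [7], our hypotheses imply that $\Gamma$ has big pieces of Lipschitz graphs, and is therefore uniformly rectifiable. By David and Semmes [8], uniform rectifiability of an Ahlfors regular set is equivalent to

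$$\int_0^R\int_{B(w,R)}\beta_1(x,t)^2\,ds(x)\frac{dt}t\le CR^m\qquad(w\in\Gamma,\ R>0).\tag{3.1}$$

We use (3.1) only through the following standard consequence.

**Lemma 3.1** *Let $w\in\Gamma$, $0<\tau<1$, $0<t_0\le\min\{R,L\}$ and $t_k=2^{-k}t_0$. For $k\ge0$, let $X_k\subset\Gamma\cap B(w,R)$ be a $t_k/10$-separated set of points with $\beta(x,t_k)\ge\tau$. Then*

$$\sum_k\#X_k\,t_k^m\le C\tau^{-2N}R^m .$$

*Proof* Let $x\in X_k$. For each hyperplane, some point of $\Gamma\cap B(x,t_k)$ is at distance at least $\tau t_k/2$ from it. Lower regularity on the ball of radius $\tau t_k/4$ about this point gives $\beta_1(x',t)\ge c\tau^N$ for $x'\in\Gamma\cap B(x,t_k/20)$ and $2t_k<t<4t_k$. These sets of pairs $(x',t)$ are mutually disjoint, and (3.1) applies. □

The next lemma shows that few rays pass close to the wall without being stopped.

**Lemma 3.2** *Let $p,w\in\mathbb R^N$, $R=|w-p|\ge8t>0$ and $\delta>0$. Let $\Theta$ be the set of directions $\theta=\pi_p(q)$ of those $q\in B(w,t)$ for which*

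$$d(q)\le\delta t\qquad\text{and}\qquad[q-t\theta/8,\ q+t\theta/8]\subset D.$$

*Then $|\Theta|\le C\delta^a(t/R)^m$, where $0<a\le1$.*

*Proof* Since $\Theta$ lies in a cap of radius $Ct/R$, we may assume that $\delta$ is small. Divide the points $q$ into at most 33 classes, in each of which $|q-p|$ varies by at most $t/16$. Let $\Theta'$ be the set of directions of one class, and let $q$ belong to this class.

For $\delta t\le r\le t/32$, the ball $B(q,2r)$ contains an exterior ball of radius $c_0r$. For every $q'$ of the class, the distances from $p$ to the points of this exterior ball differ from $|q'-p|$ by at most $t/8$. Hence no ray from $p$ with direction in $\Theta'$ meets it. Consequently, within distance $Cr/R$ of any point of $\Theta'$ there is a cap of radius $cr/R$ that misses $\Theta'$.

We conclude by the usual counting argument for porous sets. Work in a bi-Lipschitz chart of the sphere, and subdivide cubes successively into $l^m$ equal cubes, where $l$ is a large odd constant. Every cube with side length between $C\delta t/R$ and $ct/R$ has a child that misses $\Theta'$. Indeed, either the central child does, or we use a cap as above near a point of $\Theta'$ in the central child. Iteration gives

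$$|\Theta'|\le C(1-l^{-m})^{\log_l(1/\delta)}(t/R)^m.\qquad\square$$

We now show that most rays reach the wall through a cone that is free of obstacles. The distinction between flat and non-flat balls follows an idea of Jones [13].

**Lemma 3.3** *Let $p\in\overline D$, $w\in\Gamma$, $R=|w-p|\ge100r>0$ and $\delta>0$. Let $Z$ be the set of points $z\in\Gamma\cap B(w,r)$ that are seen from $p$ and satisfy*

$$d(z-t\pi_p(z))\le\delta t\quad\text{for some }t\in(0,r].$$

*Then $|\pi_p(Z)|\le C\delta^\alpha(r/R)^m$, where $\alpha=a/(2N+1)$.*

*Proof* We may assume $\delta<1$. Put $\tau=\delta^\alpha\ge\delta$ and $r_k=2^{-k}r$. For each $z\in Z$, fix $t$ as in the statement and the index $k$ with $r_k/2<t\le r_k$. Write $\theta=\pi_p(z)$ and $q=z-t\theta$.

*Points with $\beta(z,8r_k)\ge\tau$.* Let $X_k$ be a maximal $r_k$-separated set of such points with index $k$. Each corresponding $q$ lies in a ball $B(x,2r_k)$ with $x\in X_k$. Moreover, $d(q)\le\delta r_k$, and $[q-r_k\theta/4,q+r_k\theta/4]$ lies in $D$ because $p$ sees $z$. By Lemmas 3.2 and 3.1, these points contribute at most

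$$C\delta^a\sum_k\#X_k\,(r_k/R)^m\le C\delta^a\tau^{-2N}(r/R)^m=C\tau(r/R)^m.$$

*Points with $\beta(z,8r_k)<\tau$.* Now $\Gamma\cap B(z,8r_k)$ lies in a slab of width $16\tau r_k$, with unit normal $\nu$. The slab contains $z$ and a point within distance $\delta t$ of $q$. Therefore $t|\nu\cdot\theta|\le16\tau r_k+\delta t$, and so $|\nu\cdot\theta|\le33\tau$.

Enclose $\Gamma\cap B(z,8r_k)$ in a cylinder with axis $\nu$, radius $8r_k$ and height $16\tau r_k$. The points $b$ of its two flat faces satisfy $|(b-p)\cdot\nu|\le C\tau R$, and its lateral surface has area at most $C\tau r_k^m$. The area formula on the boundary of the cylinder yields

$$|\pi_p(\Gamma\cap B(z,8r_k))|\le C\tau(r_k/R)^m.$$

By Vitali's covering lemma, we can choose disjoint balls $B(z_i,r_{k_i})$ of this type whose fivefold enlargements cover all points under consideration. Ahlfors regularity gives $\sum_ir_{k_i}^m\le Cr^m$. Thus these points also contribute at most $C\tau(r/R)^m$. □

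The last lemma of this section says that the view from a point is stable under small displacements.

**Lemma 3.4** *Let $w\in\Gamma$ and $0<r\le\ell$. Let $V$ be the set of $z\in\Gamma$ that are seen from $w$ and satisfy $|z-w|\ge2\ell$. There is a Borel set $V'\subset V$ with*

$$|\pi_w(V\setminus V')|\le C(r/\ell)^\alpha$$

*such that the following holds whenever $z\in V'$ and $|x-w|\le r$:*

(a) $|P(x,z)-P(w,z)|\le C(r/\ell)^{1/2}P(w,z)$;

(b) *all points of the open segment $(x,z)$ at distance at least $\ell$ from $x$ lie in $D$.*

*Proof* We impose two conditions on $z\in V$:

$$|(z-w)\cdot n(z)|\ge(r\ell)^{1/2},\tag{3.2}$$

$$d(z+\mu(w-z))>\mu r\quad\text{whenever }\mu>0\text{ and }(1-\mu)|z-w|\ge\ell/2.\tag{3.3}$$

Condition (3.2) implies (a). Condition (3.3) implies (b), because $|z-x|\le2|z-w|$ and the point $z+\mu(x-z)$ is within distance $\mu r$ of $z+\mu(w-z)\in D$.

By (2.1) and upper regularity, the directions in which (3.2) fails have measure at most

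$$(r\ell)^{1/2}\int_{|z-w|\ge2\ell}|z-w|^{-N}ds\le C(r/\ell)^{1/2}.$$

To treat (3.3), let $R_j=2^{j-1}\ell$ and consider the shells $\{R_j\le|\cdot-w|<2R_j\}$, $j\ge0$.

Suppose first that (3.3) fails for some $\mu\le1/400$ and that $z$ lies in the $j$-th shell. Cover the part of $\Gamma$ in this shell by a bounded number of balls of radius $R_j/100$ centered on it. Lemma 3.3, with source $w$ and $\delta=r/R_j$, bounds the measure of these directions by $C(r/R_j)^\alpha$.

Suppose next that (3.3) fails for some $\mu>1/400$ and that $q=z+\mu(w-z)$ lies in the $j$-th shell. Then $d(q)\le r$ and $|q-z|\ge R_j/400$. Cover the shell by a bounded number of balls of radius $R_j/100$. Lemma 3.2, with $\delta=100r/R_j$, gives the bound $C(r/R_j)^a$.

Summation over $j$ completes the proof. □

## 4 Sufficient conditions for coercivity

We keep the hypotheses and conventions of Sect. 3. A *touching ball* is a pair $T=(W,w)$, where $W=B(p,\rho)$, $p\in D$, $\rho=d(p)$ and $w\in\partial W\cap\Gamma$. We put

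$$e=(p-w)/\rho,\qquad S_+=\{\theta\in S:\theta\cdot e>0\},\qquad S_\eta=\{\theta\in S:\theta\cdot e\ge\eta\}.$$

For $\theta\in S_+$, let $z(\theta)$ be the point of $\Gamma$ seen from $w$ in the direction $\theta$. The ray first crosses $W$, so that $|z(\theta)-w|\ge2\rho\,\theta\cdot e$.

All hypotheses are invariant under translations and dilations. We may therefore *normalize* $T$ by $w=0$ and $\rho=1$. Then

$$B(t\theta,\eta t/4)\subset W\qquad\text{if }\theta\cdot e\ge\eta/2\text{ and }0<t\le\eta/2,\tag{4.1}$$

because $|t\theta-e|^2\le1-\eta t/2$.

**Lemma 4.1** *For every $\eta\in(0,1/2)$ there are $\gamma\in(0,\eta/2]$ and $r_0>0$ with the following property. If $T$ is normalized, $\theta_0\in S_\eta$ and $0<r\le r_0$, then there is a Borel set $G\subset\Gamma\cap B(0,r)$ with $s(G)\ge\gamma r^m$ such that*

$$|n(x)\cdot\theta|\ge\gamma,\qquad x+t\theta\in D\ \ (0<t\le\eta/2),\qquad x+\tfrac\eta2\theta\in W$$

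*for all $x\in G$ and all $\theta\in S$ with $|\theta-\theta_0|\le\gamma$.*

*Proof* Let $p_0=\eta\theta_0\in W$, $r_1=\eta r/5$ and $r_2=\eta r_1/6$. For $b\in B(0,r)$, the direction $\theta_b=\pi_b(p_0)$ satisfies $|\theta_b-\theta_0|\le2r/\eta$. We take $r_0\le\eta^2/100$.

Choose an exterior ball $B'\subset B(0,r_2)$ of radius $c_0r_2$. For $b\in B'$, the point $b+(5r_2/\eta)\theta_b$ lies in $W$ by (4.1). Since $W$ is convex, the segment from $p_0$ to $b$ first meets $\Gamma$ inside $B(0,r_1)$. Hence the set $G_0$ of points of $\Gamma\cap B(0,r_1)$ seen from $p_0$ satisfies $|\pi_{p_0}(G_0)|\ge c_\eta r^m$.

Remove from $G_0$ the set $Z$ of Lemma 3.3, formed with $p_0$, $B(0,r)$ and a number $\delta>0$. Remove also the points where $n$ is undefined or $|n(x)\cdot\theta_x|\le\delta$. The removed directions have measure at most $C_\eta(\delta^\alpha+\delta)r^m$. Fix $\delta=\delta(\eta)$ such that this is at most $c_\eta r^m/2$. By (2.1), the remaining set $G$ satisfies $s(G)\ge c_\eta'r^m$.

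Let $\gamma=\min\{\delta/4,\eta/2,c'_\eta\}$, and decrease $r_0$ so that $2r_0/\eta\le\delta/4$. If $x\in G$ and $|\theta-\theta_0|\le\gamma$, then $|\theta-\theta_x|\le\delta/2$. Therefore $|n(x)\cdot\theta|\ge\gamma$ and

$$x+t\theta\in B(x+t\theta_x,\delta t)\subset D\qquad(0<t\le r).$$

For $r\le t\le\eta/2$ we have $|x|<\eta t/4$, and (4.1) gives $x+t\theta\in W$. □

Now fix a Borel set $A\subset\Gamma$ with indicator function $f$. None of the constants below depends on $A$. Define

$$F(Y)=\int_{Y\cap\Gamma}\int_\Gamma\omega(x,z)|f(x)-f(z)|\,ds(z)\,ds(x),\qquad M(T)=\frac1{|S_+|}\int_{S_+}f(z(\theta))\,d\theta.$$

Thus $F$ is a measure of total mass $2Q(A)$, and $M(T)$ is the share of $A$ in the view from the touching point.

**Lemma 4.2** *There is $\xi\in(0,1)$ such that $|M(T)-M(T')|<1/2$ for all touching balls with $|p-p'|+|w-w'|\le\xi\rho$.*

*Proof* Normalize $T$. Let $\eta<1/2$ and $\xi\le\eta^2/10$, and apply Lemma 3.4 with $\ell=\eta/2$ and $r=\xi$. Put $Y=V'\cap\{z(\theta):\theta\in S_\eta\}$.

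For $z=z(\theta)\in Y$, the direction $\theta'=\pi_{w'}(z)$ satisfies $|\theta'-\theta|\le\xi/\eta$. Moreover, $|e'-e|\le2\xi$ and $\rho'\ge1-\xi$. Hence $2\rho'\,\theta'\cdot e'>\ell$, so that the initial piece of length $\ell$ of $(w',z)$ lies in $W'$. By Lemma 3.4(b), $w'$ sees $z$, in a direction belonging to the hemisphere of $T'$. From (2.1) and Lemma 3.4(a) we infer

$$|S_+|\,M(T')\ge\int_Yf(z)P(w',z)\,ds\ge|S_+|\,M(T)-C\eta-C(\xi/\eta)^\alpha .$$

The same estimate holds for $1-f$. It remains to choose first $\eta$ and then $\xi$ small. □

The following proposition is the central step.

**Proposition 4.1** *There are $\zeta,c_*>0$ with the following property. Let $p\in D$ and $\rho=d(p)$, and suppose that*

$$F(B(p,2\rho))\le\zeta\rho^m.\tag{4.2}$$

*Then there is $\chi(p)\in\{0,1\}$ such that*

(a) *$|M(T)-\chi(p)|\le1/4$ for every touching ball $T$ with center $p$;*

(b) *$s(\{f=\chi(p)\}\cap B(p,2\rho))\ge c_*\rho^m$.*

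*Proof* Fix $\eta\le\xi/4$ such that $|S_+\setminus S_\eta|\le|S_+|/8$, and take $\gamma,r_0$ from Lemma 4.1. We shall choose a small $r\le\min\{r_0,\gamma\eta/4\}$, and after that $\zeta$.

*Step 1: one cap of directions.* Normalize a touching ball $T$ with center $p$. For $\theta_0\in S_\eta$, let $G$ be given by Lemma 4.1, and let $\Sigma=\{\theta\in S:|\theta-\theta_0|\le\gamma/2\}$. On $\Sigma$ we have $|z(\theta)|\ge\eta$. Apply Lemma 3.4 with $\ell=\eta/2$.

Let $x\in G$, $\theta\in\Sigma$ and $z=z(\theta)\in V'$. Then $|\pi_x(z)-\theta_0|\le2r/\eta+\gamma/2\le\gamma$. By Lemma 4.1 and Lemma 3.4(b), $x$ sees $z$. If $r$ is small, Lemma 3.4(a) gives

$$\omega(x,z)\ge\frac\gamma{2c_N}P(0,z).$$

Using (2.1) and (4.2), and adding the exceptional directions, we obtain

$$\frac1{s(G)|\Sigma|}\int_G\int_\Sigma|f(x)-f(z(\theta))|\,d\theta\,ds\le\iota:=C\gamma^{-m}\Big(\frac\zeta{\gamma^2r^m}+\Big(\frac r\eta\Big)^\alpha\Big).$$

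The number $\iota$ can be made as small as we wish by choosing first $r$ and then $\zeta$.

For some $x\in G$, the average over $\Sigma$ is at most $\iota$. Put $\chi(\theta_0)=f(x)$ for such an $x$. Then $f(z(\theta))=\chi(\theta_0)$ outside a fraction $\iota$ of $\Sigma$. By the triangle inequality, $f=\chi(\theta_0)$ outside a fraction $2\iota$ of $G$.

*Step 2: one touching point.* Two caps whose centers are at most $\gamma/4$ apart share a fraction of their area that is bounded below in terms of $N$. If $\iota$ is small, they have the same value of $\chi$. Since $S_\eta$ is connected, $\chi(\theta_0)$ is a constant $\chi(T)$.

We cover $S_\eta$ by $C\gamma^{-m}$ caps. For small $\iota$, the set of $\theta\in S_\eta$ with $f(z(\theta))\ne\chi(T)$ then has measure at most $C\iota\le|S_+|/8$. Hence $|M(T)-\chi(T)|\le1/4$. With $\iota\le1/4$, each of the sets $G$ satisfies

$$s(G\cap\{f=\chi(T)\})\ge c_*:=\gamma r^m/2.\tag{4.3}$$

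*Step 3: two touching points.* Let $T'=(W,w')$ be another touching ball with center $p$. We claim that $\chi(T')=\chi(T)$. If $|w-w'|\le\xi$, this follows from Lemma 4.2.

Otherwise, $\theta_0=\pi_w(w')$ satisfies

$$\theta_0\cdot e=-\theta_0\cdot e'=|w-w'|/2\ge\eta.$$

Let $G$ and $G'$ be the sets associated with $(T,\theta_0)$ and $(T',-\theta_0)$. For $x\in G$ and $x'\in G'$ we have $|\pi_x(x')-\theta_0|\le4r/\xi\le\gamma$. By Lemma 4.1, the two end pieces of length $\eta/2$ of $(x,x')$ lie in $D$ and terminate in the convex set $W$. Thus $x$ sees $x'$, and $\omega(x,x')\ge\gamma^2/(4^mc_N)$.

If $\chi(T)\ne\chi(T')$, then (4.2) and (4.3) imply $\zeta\ge\gamma^2c_*^2/(4^mc_N)$. We exclude this by decreasing $\zeta$. □

**Theorem 4.1** *Let $D$ be a John domain with Ahlfors regular wall that satisfies the exterior corkscrew condition. Then $\lambda\ge c(N,c_0,C_0)>0$.*

*Proof* Call $p\in D$ *quiet* if it satisfies (4.2). We first note that $\chi$ is continuous on the set of quiet points. Indeed, let $p_j\to p$, all these points being quiet. Along a subsequence, touching points for $p_j$ converge to a touching point for $p$. Lemma 4.2 and Proposition 4.1(a) then give $\chi(p_j)=\chi(p)$ for all large $j$ in the subsequence. In particular, $\chi$ is constant on every curve that consists of quiet points.

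The John center satisfies $d(p_*)\ge cL$. If it is not quiet, then $2Q(A)\ge cL^m\ge c\,s(\Gamma)$. If it is quiet, we may assume $\chi(p_*)=0$, after replacing $A$ by its complement.

In the latter case, let $x\in A$ be a density point of $A$ with respect to $s$. Let $p$ be the center of an interior corkscrew ball in $B(x,t)$. If $t$ is small, Proposition 4.1(b) shows that $p$ cannot be quiet with $\chi(p)=0$. Hence the John curve from $p$ to $p_*$ contains a point $q$ that is not quiet.

We have $|q-p|\le C_0d(q)$ and $ct\le d(p)\le(1+C_0)d(q)$. Thus $B(q,2d(q))\subset B(x,t_x)$ with $t_x=Cd(q)$, and

$$F(B(x,t_x))\ge\zeta d(q)^m\ge c\,s(B(x,5t_x)).$$

Vitali's covering lemma now yields $s(A)\le CF(\mathbb R^N)=2CQ(A)$. Therefore $h\ge c$, and the assertion follows from (2.3). □

A similar covering argument along John curves is used for the trace inequality in [18].

## 5 Necessary conditions for coercivity

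In this section we assume $h>0$. Constants may also depend on a positive lower bound for $h$. The *Favard measure* of a Borel set $Y$ is

$$\operatorname{Fav}(Y)=\int_S\mathcal H^m(\operatorname{pr}_{\theta^\perp}Y)\,d\theta,$$

where $\operatorname{pr}$ denotes the orthogonal projection.

**Lemma 5.1** *If $B$ is open and convex with $s(B)\le s(\Gamma)/2$, then*

$$h\,s(B)\le c_N^{-1}\operatorname{Fav}(\Gamma\cap B).\tag{5.1}$$

*Moreover, every open set $E\subset D$ satisfies*

$$\min\{|E|,|D\setminus E|\}^{m/N}\le C(N,h)\,\mathcal H^m(\partial E\cap D).\tag{5.2}$$

*Proof* By convexity, an oriented line carries at most one chord that starts in $B$ and ends outside $B$. If there is such a chord, the line meets $\Gamma\cap B$. Thus (5.1) follows from (2.2).

For (5.2), suppose that $b=\mathcal H^m(\partial E\cap D)$ is finite. Then $E$ and $D\setminus E$ have finite perimeter. Let $A=\Gamma\cap\partial^*E$. On almost every line, the jump points of the indicator of $E$ are exactly the points of $\partial^*E$ [2, Theorem 3.108]. A chord that misses $\partial E$ lies in $E$ or in $D\setminus E$. Hence either both or none of its end points belong to $A$.

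It follows from (2.2) that $Q(A)\le Cb$, and so $\min\{s(A),s(\Gamma\setminus A)\}\le Cb$. At a point of $\partial^*D$, the sets $E$ and $D\setminus E$ cannot both have density $1/2$. Their perimeters are therefore at most $s(A)+b$ and $s(\Gamma\setminus A)+b$, respectively. The isoperimetric inequality in $\mathbb R^N$ gives (5.2). □

**Lemma 5.2** *Let $D$ satisfy the exterior corkscrew condition. Then $\Gamma$ is Ahlfors regular, $|D|\ge cL^N$, and $D$ satisfies the interior corkscrew condition. The constants depend only on $N$, $c_0$ and $h$.*

*Proof* Let $x\in\Gamma$ and $r\le L$. If $s(B(x,r))\le s(\Gamma)/2$, then (5.1) gives $s(B(x,r))\le Cr^m$. Otherwise, we intersect the ball with a half-space so that its measure becomes exactly $s(\Gamma)/2$. This is possible because only countably many hyperplanes carry mass. Now (5.1) gives $s(\Gamma)\le Cr^m$. This proves upper regularity.

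Let $v(r)=|D\cap B(x,r)|>0$. By (5.2), we have $v^{m/N}\le Cv'$ almost everywhere as long as $v\le|D|/2$. Hence $v(r)\ge cr^N$ in this range. There are two disjoint balls of radius $L/2$ centered on $\Gamma$, and one of them contains at most half of $D$. Thus $|D|\ge cL^N$, and consequently $v(r)\ge cr^N$ for all $r\le L$.

Both $D$ and its complement therefore fill a fixed fraction of $B(x,r)$. Lower regularity follows from the relative isoperimetric inequality in this ball. Finally, Ahlfors regularity and a covering by balls of radius $t$ give

$$|\{d\le t\}\cap B(p,r)|\le Ctr^m\qquad(p\in\mathbb R^N,\ 0<t\le r).\tag{5.3}$$

Comparing (5.3) with $v(r/2)\ge cr^N$, we find an interior corkscrew ball in $B(x,r)$. □

The passage from isoperimetry and corkscrews to the John condition goes back to David and Semmes [9]. We include a proof of the version that we need.

**Lemma 5.3** *If $D$ satisfies the exterior corkscrew condition, then it is a John domain, with a constant that depends only on $N$, $c_0$ and $h$.*

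*Proof* By Lemma 5.2, the results of Sect. 3 are available. We decrease $c_0$ so that it serves for both corkscrew conditions. Let $p\in D$, $\rho=d(p)$, $R=\Lambda\rho$ with $\Lambda\ge1$, and $0<\iota\le1/4$. For $0<t\le\rho$, let $U$ be the component of $\{q\in D\cap B(p,2R):d(q)>t/200\}$ that contains $p$.

*Step 1.* We claim that there are $t\in[c(\Lambda,\iota)\rho,\iota\rho]$ and an open set $E\subset D$, contained in the $t$-neighborhood of $U$, such that

$$B(p,\rho/2)\subset E,\qquad\mathcal H^m(\partial E\cap D\cap B(p,R))\le\iota\rho^m.\tag{5.4}$$

Put $\tau=\min\{10^{-3},c_0/2\}$. For $t=2^{-k}\iota\rho$, let $X$ be a maximal $t$-separated subset of $\{x\in\Gamma\cap B(p,2R):\beta(x,t)\ge\tau\}$. By Lemma 3.1, there is $k\le C(\Lambda,\iota)$ for which the spheres $\partial B(x,2t)$, $x\in X$, have total area at most $\iota\rho^m$. For this $t$, define

$$U_0=U\cap\{d\ge t/100\},\qquad E_0=\{q\in D:\operatorname{dist}(q,U_0)<t/10\},\qquad E=E_0\setminus\bigcup_{x\in X}\overline{B(x,2t)}.$$

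It suffices to show that every $q\in\partial E_0\cap D\cap B(p,R)$ lies in one of the balls $B(x,2t)$.

Let $q_0\in U_0$ be nearest to $q$. Then $|q-q_0|=t/10$ and $d(q_0)=t/100$. Let $x_0\in\Gamma$ be nearest to $q_0$. If $\beta(x_0,t)\ge\tau$, we are done by the maximality of $X$.

Otherwise, $\Gamma\cap B(x_0,t)\subset\{|\psi|\le\tau t\}$, where $\psi$ is the signed distance to a hyperplane. By the two corkscrew conditions, we can choose its sign so that $B(x_0,t)\cap\{\psi>\tau t\}$ lies in $D$, while $B(x_0,t)\cap\{\psi<-\tau t\}$ misses $D$. Since $B(q_0,t/100)\subset D$, the convex set

$$H=B(x_0,t/2)\cap\{\psi\ge0.009\,t\}$$

contains $q_0$. On $H$ we have $d\ge0.008\,t$, and thus $H\subset U$. Furthermore, $\psi(q)\ge-\tau t$. Hence the point $q+(t/20)\nabla\psi$ lies in $H$ and has distance at least $t/100$ from $\Gamma$. It belongs to $U_0$, which contradicts $\operatorname{dist}(q,U_0)=t/10$.

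*Step 2.* Suppose that $|B(p,R)|\le|D|/2$, and let $v(r)=|E\cap B(p,r)|$. By (5.2) and (5.4),

$$v^{m/N}\le C(v'+\iota\rho^m)\quad\text{a.e. in }(\rho/2,R).$$

For a small $\iota$, independent of $\Lambda$, the last term can be absorbed. We obtain $v(R)\ge cR^N$ with $c$ independent of $\Lambda$. In view of (5.3), we can fix $\Lambda$ so large that $E$ contains a point with $d>3\rho$. Then $U$ contains a point with $d\ge2\rho$.

This argument applies whenever $\rho\le c_1L$, with a small constant $c_1$. We choose $c_1$ so that, in addition, some $p_*\in D$ satisfies $d(p_*)\ge c_1L$.

*Step 3.* If $\rho>c_1L$, we use Step 1 with $\Lambda=1/c_1$, so that $D\subset B(p,R)$. For small $\iota$, we then have $p_*\in U$. Otherwise $E$ would miss $B(p_*,c_1L/2)$, and (5.2) and (5.4) would give $(c_1L)^m\le C\iota L^m$.

*Step 4.* In both cases, $U$ is connected, has diameter at most $C\rho$, and satisfies $d\ge c\rho$. Cover it by a bounded number of balls of radius $c\rho/4$ centered in $U$. A chain of these balls shows that any two points of $U$ are joined by a polygon of length at most $C\rho$ on which $d\ge c\rho/2$.

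Starting from any point of $D$, we repeat Step 2 until Step 3 applies. The distance to $\Gamma$ at least doubles at each repetition. The concatenated polygons therefore form a John curve to $p_*$. □

For uniform domains, the thickness of the solid is itself a consequence of coercivity.

**Lemma 5.4** *If $D$ is uniform and $\Gamma$ is Ahlfors regular, then $D$ satisfies the exterior corkscrew condition, with a constant that depends only on $N$, $C_0$ and $h$.*

*Proof* Suppose the contrary. Then there are domains $D_j$, with the same $C_0$ and a common lower bound for $h$, and balls centered on $\Gamma_j$ in which the largest exterior ball has relative radius tending to zero. After shrinking these balls by a fixed factor, we may assume that each carries at most half of the area of $\Gamma_j$. We normalize them to be $B(0,2)$.

Along a subsequence, $\Gamma_j$ converges locally in the Hausdorff sense to a closed set $\Gamma_\infty$. Passing to a weak limit of the surface measures shows that $\Gamma_\infty$ is Ahlfors regular for radii up to 1.

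Let $Y=\Gamma_\infty\cap\overline{B(0,1)}$. Every neighborhood of $Y$ contains $\Gamma_j\cap B(0,1)$ for large $j$. By (5.1), it has Favard measure at least $c$. Since $Y$ is compact, it follows that $\operatorname{Fav}(Y)\ge c$.

The Besicovitch–Federer theorem [16, Theorem 18.1] states that a purely unrectifiable set of finite $\mathcal H^m$-measure has Favard measure zero. Hence $Y$ meets some $C^1$ hypersurface $\Sigma$ in a set of positive measure. Choose $x\in Y\cap\Sigma$ at which both $\Gamma_\infty\setminus\Sigma$ and $\Sigma\setminus\Gamma_\infty$ have $m$-dimensional density zero. Let $\Pi$ be the tangent plane of $\Sigma$ at $x$, with unit normal $\nu$.

Both $\Gamma_\infty$ and $\Sigma$ satisfy lower area bounds near $x$. Therefore, in $B(x,2t)$, each of the sets $\Gamma_\infty$ and $\Pi$ lies within distance $o(t)$ of the other. Fix a small $t<1$. For all large $j$, each of $\Gamma_j$ and $\Pi$ then lies within distance $t/(8C_0^2)$ of the other in $B(x,t)$.

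We finish as in [3, Lemma 4.1]. The balls of radius $t/(8C_0)$ about $p^\pm=x\pm t\nu/(4C_0)$ miss $\Gamma_j$. If both were in $D_j$, the curve of Definition 1.1(iv) from $p^+$ to $p^-$ would stay in $B(x,t)$. It would cross $\Pi$ at distance at least $t/(4C_0^2)$ from $\Gamma_j$, which is impossible. So one of the two balls is exterior. Its radius does not depend on $j$, a contradiction. □

We can now assemble the main results, in which $h>0$ is no longer a standing hypothesis.

**Theorem 5.1** *Let Assumption 1.1 hold, and let $D$ satisfy the exterior corkscrew condition with constant $c_0$. Then the following statements are equivalent:*

(i) *$D$ is coercive;*

(ii) *$D$ is a John domain and $\Gamma$ is Ahlfors regular.*

*For given $N$ and $c_0$, the constant in* (ii) *determines a positive lower bound for $\lambda$, and such a lower bound determines a constant in* (ii)*.*

*Proof* Combine Lemma 2.1 and (2.3) with Theorem 4.1 and Lemmas 5.2 and 5.3. □

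**Theorem 5.2** *Let Assumption 1.1 hold, and let $D$ be uniform with Ahlfors regular wall. Then the following statements are equivalent:*

(i) *$D$ is coercive;*

(ii) *$D$ is a chord-arc domain;*

(iii) *$\Gamma$ is uniformly rectifiable.*

*For $N\ge3$, they are also equivalent to the scale-invariant $A_\infty$ property of the harmonic measure of $D$ with respect to $s$.*

*Proof* Lemma 5.4 and Theorem 4.1 give the equivalence of (i) and (ii). For uniform domains with Ahlfors regular boundary, the equivalence of (ii), (iii) and the $A_\infty$ property is [3, Theorem 1.2]. □

*Remark 5.1* For $N=2$, the implication from (i) to (iii) also follows from (5.1) and Dąbrowski's quantitative projection theorem [6, Corollary 1.6]. That argument does not require $D$ to be uniform.

## 6 Application to the state equation and examples

Let $N\in\{2,3\}$, and let $\Omega\supset\overline D$ be a bounded Lipschitz domain with boundary $\Gamma_0$. Let the conductivity $\kappa\in L^\infty(\Omega)$ satisfy $\kappa\ge\kappa_{\min}>0$, and let ($\mathcal A_2$) hold on $\Gamma\cup\Gamma_0$. If $\Gamma$ is Ahlfors regular, the trace operator maps $H^1(\Omega)$ boundedly into $L^4(\Gamma)$, cf. [1, Sect. 7.2]. The energy space of (SL) is

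$$\mathcal V=\{y\in H^1(\Omega):y\in L^5(\Gamma\cup\Gamma_0)\},\qquad\|y\|_{\mathcal V}=\|y\|_{H^1(\Omega)}+\|y\|_{L^5(\Gamma\cup\Gamma_0)},$$

and the state operator is given by

$$\langle\mathcal A(y),v\rangle=\int_\Omega\kappa\nabla y\cdot\nabla v\,dx+\int_\Gamma\Phi(\sigma|y|^3y)\,v\,ds+\int_{\Gamma_0}\varepsilon\sigma|y|^3y\,v\,d\mathcal H^m .$$

Estimates of the following type were derived in [11] for smooth walls.

**Corollary 6.1** *Let $D$ satisfy the hypotheses of Theorem 4.1. Then*

$$\langle\mathcal A(y),y\rangle\ge c\min\{\|y\|_{\mathcal V}^2,\|y\|_{\mathcal V}^5\}\qquad\text{for all }y\in\mathcal V.$$

*The constant $c>0$ depends on the cavity only through $c_0$, $C_0$ and $L$.*

*Proof* The Neumann series gives $\Phi=\varepsilon-\sum_{j\ge0}\varepsilon K((1-\varepsilon)K)^j\varepsilon$. The sum has a symmetric kernel $k\ge0$. Since $\Phi1=0$,

$$(\Phi f,g)=\tfrac12\iint k(x,z)(f(x)-f(z))(g(x)-g(z))\,ds\,ds .$$

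For real $a,b$, the Cauchy–Schwarz inequality applied to $\int_b^a|t|^{3/2}dt$ shows that

$$(|a|^3a-|b|^3b)(a-b)\ge\tfrac{16}{25}\big(|a|^{3/2}a-|b|^{3/2}b\big)^2.$$

Put $v=|y|^{3/2}y$ and $J=\langle\mathcal A(y),y\rangle$. All three terms of $J$ are nonnegative. The first and third give

$$\|y\|_{H^1(\Omega)}+\|y\|_{L^5(\Gamma_0)}\le C(J^{1/2}+J^{1/5}).$$

By Theorem 4.1 and Lemma 2.1, the second gives $\|v-\bar v\|^2_{L^2(\Gamma)}\le CJ$. Consequently,

$$\|y\|_{L^5(\Gamma)}=\|v\|_{L^2(\Gamma)}^{2/5}\le CJ^{1/5}+C\|y\|_{L^{5/2}(\Gamma)}\le C(J^{1/2}+J^{1/5}).\qquad\square$$

In particular, every weak solution $y\in\mathcal V$ of (SL) satisfies

$$\|y\|_{\mathcal V}\le C\big(1+\|u\|_{H^1(\Omega)^*}+\|y_0\|_{L^5(\Gamma_0)}^4\big),$$

uniformly over all such cavities with the same $c_0$, $C_0$ and $L$.

*Example 6.1 (A coercive cavity without the Doeblin condition).* Let

$$D=\{re^{i(\varphi+\log r)}:0<r<1,\ 0<\varphi<\pi\}\subset\mathbb C.$$

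This is the image of a half-disk under a bi-Lipschitz map of the plane. By Theorem 4.1, it is coercive. Along a chord, both the polar angle and $\varphi$ change by at most $\pi$, so that $\log r$ changes by at most $2\pi$. The $j$-step kernel started at $x$ is therefore supported in $\{|z|\le e^{2\pi j}|x|\}$. Letting $x\to0$, we see that no power of $K$ has a nonzero minorant that is independent of $x$.

*Example 6.2 (A cusp).* The cavity $\{0<x_1<1,\ |x_2|<x_1^2\}$ appears in [4] as an example in which the Doeblin condition fails. It satisfies the exterior corkscrew condition and is not a John domain. By Theorem 5.1, even the weaker property (1.1) fails.

*Example 6.3 (A finely divided solid).* Let $Y_k\subset[0,1]^2$ be the $k$-th generation of the four-corner Cantor set. It consists of $4^k$ closed squares of side length $4^{-k}$. The domains $D_k=B(0,3)\setminus Y_k$ are standard examples of uniform domains with Ahlfors regular boundary, with constants independent of $k$. The limit set is purely unrectifiable, so $\operatorname{Fav}(Y_k)\to0$ by Besicovitch's theorem [5]. Applying (5.1) to $B(0,2)$ and using (2.3), we obtain

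$$\lambda(D_k)\le C\operatorname{Fav}(Y_k)\to0.$$

Hence the bound in Theorem 4.1 must depend on the exterior corkscrew constant.
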